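\documentclass[authoryear,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of a Controllability Theorem for Neutral Stochastic
Integro-Differential Equations Driven by Fractional Brownian Motion with $H<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the controllability theorem of \cite{BM} for neutral
integro-differential equations with finite delay in a Hilbert space, driven by a
fractional Brownian motion with Hurst parameter $H<1/2$. The setting is theirs: the
linear part is exactly controllable, the nonlinear terms have small Lipschitz
constants, the noise coefficient is H\"older continuous of order greater than
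$1/2-H$ and square integrable in the graph norm of the generator, and controls need
not be adapted. The main step, mean-square continuity of the stochastic convolution,
is reduced to one pointwise inequality and dominated convergence. The proof requires
a weaker smallness condition than the original one.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A system is controllable when a suitable input brings it from any initial state to
any prescribed final state. For semilinear systems, a classical method is to invert
the control operator of the linear part and then solve a fixed point problem; see
\cite{QC}. This method has been applied to equations with fractional noise. For
instance, \cite{Lakhel} treated neutral integro-differential equations with Hurst
parameter $H>1/2$, and \cite{BM} treated the case $H<1/2$. For $H<1/2$, a variant
without memory had been studied by \cite{BH} through analytic semigroups. Stochastic
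convolutions with such noise have also been analysed in fractional Sobolev spaces:
\cite{SW} considered parabolic Volterra equations that are diagonal in an orthonormal
basis, and \cite{CMO} obtained continuous versions for analytic semigroups.

The system of \cite{BM}, which is the subject of this note, is
\begin{equation}\label{eq1}
\left\{
\begin{aligned}
dz(t)&=\Big[Az(t)+\int_0^tB(t-s)z(s)\,ds+f(t,x(t-\rho(t)))+Lu(t)\Big]dt\\
&\qquad+\sigma(t)\,dB^H(t),\\
z(t)&=x(t)+g(t,x(t-r(t))),\qquad 0\le t\le T,\\
x(t)&=\varphi(t),\qquad -\tau\le t\le 0.
\end{aligned}
\right.
\end{equation}
The state $x$, the fractional Brownian motion $B^H$ and the control $u$ take values
in real separable Hilbert spaces $X$, $Y$ and $U$. The operators $A$ and $B(t)$ are
closed in $X$, with $D(A)\subset D(B(t))$, the operator $L:U\to X$ is bounded, and
the delays $r,\rho:[0,T]\to[0,\tau]$ are continuous. Theorem 6 of \cite{BM} states
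that (\ref{eq1}) is controllable, by controls that need not be adapted, under the
hypotheses $(\mathcal H.1)$--$(\mathcal H.6)$ and the smallness condition
(\ref{old}) recalled below.

The only earlier proof known to us is the original one. Most of it is devoted to the
mean-square continuity of $\int_0^tR(t-s)\sigma(s)\,dB^H(s)$, where $R$ is the
resolvent operator. An increment of this process is split into six terms. Three are
treated mode by mode, with an exchange of limit and series for each, and the other
three by explicit estimates of singular integrals.

We replace this analysis by the inequality
\[
\|R(t-v)\sigma(v)-R(t-s)\sigma(s)\|_{\mathcal L_2^0}\le w(s)\,(v-s)^\gamma,
\qquad 0\le s<v\le t,
\]
where $\gamma>1/2-H$ and $w\in L^2([0,T])$. The weight $w(s)$ does not involve $v$,
so it comes out of the singular integral in $v$ that defines the Wiener integral. It
does not involve $t$ either, so dominated convergence gives continuity in $t$. No
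fractional Sobolev spaces or smoothing properties of $R$ are needed.

The other ingredients are known. The choice of control and the fixed point scheme are
those of \cite{Lakhel} and \cite{BM}. Lemma \ref{lip} comes from the latter paper,
and we prove it again. Bounding the two terms of (\ref{Kstar}) separately is standard;
see \cite{AMN}.

Section 2 recalls Wiener integrals and resolvent operators and proves two lemmas.
Section 3 contains the theorem and its proof, and Section 4 gives an example.

\section{Preliminaries}

We begin with fractional Brownian motion. Fix $T>0$, $H\in(0,1/2)$ and a complete
probability space $(\Omega,\mathcal F,\mathbb P)$. A real fractional Brownian motion
$\beta^H$ is a centred Gaussian process with $\beta^H(0)=0$ and
$\mathbb E|\beta^H(t)-\beta^H(t')|^2=|t-t'|^{2H}$. By \citet[Section 5.1]{Nualart},
$\beta^H(t)=\int_0^TK(t,s)\,d\beta(s)$ for a Wiener process $\beta$, where $K(t,s)=0$
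for $s\ge t$ and, for $0<s<t$,
\begin{equation}\label{K}
K(t,s)=c_H\,s^{\frac12-H}\Big[t^{H-\frac12}(t-s)^{H-\frac12}
+(\tfrac12-H)\int_s^tv^{H-\frac32}(v-s)^{H-\frac12}dv\Big]
\end{equation}
with a constant $c_H>0$. The proof of the theorem uses two properties of this kernel:
\begin{equation}\label{Kprop}
\|K(t,\cdot)-K(t',\cdot)\|_{L^2([0,T])}=|t-t'|^H,\qquad
|\partial_vK(v,s)|\le c_H(v-s)^{H-\frac32}\quad(s<v).
\end{equation}
The first is It\^o's isometry. The second holds because (\ref{K}) gives
$\partial_vK(v,s)=c_H(H-\frac12)(s/v)^{\frac12-H}(v-s)^{H-\frac32}$.

Let $(e_n)$ be an orthonormal basis of $Y$, and let $\lambda_n\ge0$ be summable. The
noise is $B^H=\sum_n\sqrt{\lambda_n}\,\beta_n^He_n$, where the $\beta^H_n$ are built
as above from independent Wiener processes $\beta_n$. The space $\mathcal L_2^0$
consists of the bounded operators $\Phi:Y\to X$ with
\[
\|\Phi\|^2_{\mathcal L_2^0}:=\sum_n\|\sqrt{\lambda_n}\,\Phi e_n\|^2<\infty .
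\]
We identify $\Phi$ with the sequence $(\sqrt{\lambda_n}\,\Phi e_n)_n$ in the Hilbert
space $\ell^2(X)$. Operators on $X$ act on such sequences coordinatewise.

For $\phi:[0,T]\to\mathcal L_2^0$ and $t\in[0,T]$, put
\begin{equation}\label{Kstar}
\begin{aligned}
(K_t^*\phi)(s)&=K(t,s)\phi(s)+(V_t\phi)(s),\\
(V_t\phi)(s)&=\int_s^T1_{\{v<t\}}\,\big(\phi(v)-\phi(s)\big)\,\partial_vK(v,s)\,dv .
\end{aligned}
\end{equation}
Both terms vanish for $s\ge t$. Suppose that the last integral converges absolutely
for almost every $s$, and that $K_t^*\phi\in L^2([0,T],\ell^2(X))$. The Wiener
integral is then defined, as in \cite{BM}, by
\begin{equation}\label{int}
\int_0^t\phi(s)\,dB^H(s)=\sum_n\int_0^T(K_t^*\phi)_n(s)\,d\beta_n(s).
\end{equation}
The map $h\mapsto\sum_n\int_0^Th_n\,d\beta_n$ is a linear isometry from
$L^2([0,T],\ell^2(X))$ into $\mathbb L^2(\Omega,X)$.

The next lemma is a dominated convergence theorem for (\ref{int}), in which the
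integrand and the upper limit vary together.

\begin{lemma}\label{dct}
Let $\gamma>1/2-H$ and $N\ge0$, and let $w:[0,T]\to[0,\infty]$ be square integrable.
If $\phi:[0,T]\to\mathcal L_2^0$ is continuous and
\begin{equation}\label{dom}
\|\phi(s)\|_{\mathcal L_2^0}\le N,\qquad
\|\phi(v)-\phi(s)\|_{\mathcal L_2^0}\le w(s)(v-s)^\gamma\qquad(0\le s<v\le T),
\end{equation}
then the integral (\ref{int}) is defined for all $t\in[0,T]$. If moreover $t_k\to t$
in $[0,T]$, and the $\phi_k$ are continuous functions that satisfy (\ref{dom}) and
converge pointwise to $\phi$, then
\[
\int_0^{t_k}\phi_k\,dB^H\longrightarrow\int_0^t\phi\,dB^H
\quad\text{in }\mathbb L^2(\Omega,X).
\]
\end{lemma}

\begin{proof}
Write $L^2$ for $L^2([0,T],\ell^2(X))$, and let $\varepsilon=\gamma+H-\frac12>0$. By
(\ref{Kprop}) and (\ref{dom}), the integrand of $(V_t\phi)(s)$ has norm at most
$c_Hw(s)(v-s)^{\varepsilon-1}$. This is integrable in $v$ whenever $w(s)<\infty$, and
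\[
\|(V_t\phi)(s)\|\le c_H\,\varepsilon^{-1}T^\varepsilon\,w(s).
\]
Since $\phi$ is bounded and $K(t,\cdot)$ is square integrable, $K_t^*\phi\in L^2$.

The same two bounds hold for $V_{t_k}\phi_k$, whose integrand converges to that of
$V_t\phi$ at every $v\ne t$. Dominated convergence, first in $v$ and then in $s$,
gives $V_{t_k}\phi_k\to V_t\phi$ in $L^2$. For the other term, (\ref{Kprop}) gives
\[
\|K(t_k,\cdot)\phi_k-K(t,\cdot)\phi\|_{L^2}
\le N|t_k-t|^H+\|K(t,\cdot)(\phi_k-\phi)\|_{L^2}.
\]
The last norm tends to $0$ by dominated convergence, with majorant $2N|K(t,\cdot)|$.
Hence $K_{t_k}^*\phi_k\to K_t^*\phi$ in $L^2$, and the isometry ends the proof.
\end{proof}

We turn to resolvent operators. Let $Z$ be the Banach space $D(A)$ with the norm
$\|y\|_Z=\|y\|+\|Ay\|$.

\begin{definition}[\citealp{Grimmer}]\label{res}
A family $(R(t))_{t\ge0}$ of bounded operators on $X$ is a resolvent operator for the
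equation $y'(t)=Ay(t)+\int_0^tB(t-s)y(s)\,ds$ if:
\begin{itemize}
\item[(i)] $R(0)=I$, and $\|R(t)\|\le Ce^{bt}$ for some constants $C$ and $b$;
\item[(ii)] $t\mapsto R(t)y$ is continuous for every $y\in X$;
\item[(iii)] for every $y\in Z$, the function $R(\cdot)y$ lies in
$\mathcal C^1([0,\infty),X)\cap\mathcal C([0,\infty),Z)$, and
\begin{align*}
R'(t)y&=AR(t)y+\int_0^tB(t-s)R(s)y\,ds\\
&=R(t)Ay+\int_0^tR(t-s)B(s)y\,ds .
\end{align*}
\end{itemize}
\end{definition}

By \cite{Desch}, there is exactly one resolvent operator under the following
hypotheses.
\begin{itemize}
\item[$(\mathcal H.1)$] $A$ generates a $C_0$-semigroup on $X$.
\item[$(\mathcal H.2)$] Each $B(t)$ is bounded from $Z$ to $X$. For every $y\in Z$,
$B(\cdot)y\in W^{1,1}([0,\infty),X)$ and $\|\frac{d}{dt}B(t)y\|\le c(t)\|y\|_Z$,
where $c$ is a locally integrable function independent of $y$.
\end{itemize}
We put $D=\sup_{t\in[0,T]}\|R(t)\|$. By dominated convergence, $R$ is also strongly
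continuous when it acts on $\ell^2(X)$ or on $\mathbb L^2(\Omega,X)$.

\begin{lemma}\label{lip}
Under $(\mathcal H.1)$ and $(\mathcal H.2)$, there is a constant $M$ such that
\[
\|R(t)y-R(s)y\|\le M|t-s|\,\|y\|_Z\qquad(s,t\in[0,T],\ y\in Z).
\]
\end{lemma}

\begin{proof}
The operators $(R(t)-R(s))/(t-s):Z\to X$, for $0\le s<t\le T$, are pointwise bounded
because $R(\cdot)y$ is $\mathcal C^1$ for each $y\in Z$. Apply the uniform boundedness
principle.
\end{proof}

\section{Main Result}

We now list the remaining hypotheses of \cite{BM}. They are required for all
$s,t\in[0,T]$ and $x,y\in X$.
\begin{itemize}
\item[$(\mathcal H.3)$] The map $f:[0,T]\times X\to X$ is measurable, and
\[
\|f(t,x)-f(t,y)\|\le C_1\|x-y\|,\qquad\|f(t,x)\|^2\le C_2(1+\|x\|^2).
\]
\item[$(\mathcal H.4)$] The map $g:[0,T]\times X\to X$ satisfies
\[
\|g(t,x)-g(t,y)\|\le C_3\|x-y\|,\qquad\|g(t,x)\|^2\le C_4(1+\|x\|^2),
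\]
and $t\mapsto g(t,\eta(t))$ belongs to $\mathcal C([0,T],\mathbb L^2(\Omega,X))$
whenever $\eta$ does.
\item[$(\mathcal H.5)$] The map $\sigma:[0,T]\to\mathcal L_2^0$ has its coordinates
$\sqrt{\lambda_n}\,\sigma(t)e_n$ in $D(A)$, and for some $\gamma>1/2-H$,
\[
\|\sigma(t)-\sigma(s)\|_{\mathcal L_2^0}\le C_5|t-s|^\gamma,\qquad
\int_0^T\|A\sigma(t)\|_{\mathcal L_2^0}^2\,dt<\infty .
\]
\item[$(\mathcal H.6)$] $\|L\|\le M_L$, and the operator
\[
W:L^2([0,T],U)\to X,\qquad Wu=\int_0^TR(T-s)Lu(s)\,ds,
\]
has a linear right inverse $W^{-1}$ with $\|W^{-1}\|\le M_W$.
\end{itemize}
The measurability of $f$ is implicit in \cite{BM}. There $W^{-1}$ is an inverse modulo
$\ker W$; choosing representatives in $(\ker W)^\perp$ gives a right inverse with the
same norm.

A control is an element of $L^2([0,T]\times\Omega,U)=L^2(\Omega,L^2([0,T],U))$. As in
\cite{BM}, it need not be adapted (see Remark \ref{adapted}). We use jointly
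measurable versions of mean-square continuous processes, and we write
$(R*h)(t)=\int_0^tR(t-s)h(s)\,ds$.

\begin{definition}
Let $\varphi\in\mathcal C([-\tau,0],\mathbb L^2(\Omega,X))$, and let $S_T$ be the set
of $x\in\mathcal C([-\tau,T],\mathbb L^2(\Omega,X))$ that equal $\varphi$ on
$[-\tau,0]$. A mild solution of (\ref{eq1}) with control $u$ is an $x\in S_T$ such
that $x(t)=\Gamma x(t)+(R*Lu)(t)$ almost surely for each $t\in[0,T]$, where
\begin{align*}
\Gamma x(t)={}&R(t)\big[\varphi(0)+g(0,\varphi(-r(0)))\big]-g(t,x(t-r(t)))\\
&+\int_0^tR(t-s)f(s,x(s-\rho(s)))\,ds+\int_0^tR(t-s)\sigma(s)\,dB^H(s).
\end{align*}
\end{definition}

\begin{definition}
System (\ref{eq1}) is controllable on $[-\tau,T]$ if, given any such $\varphi$ and any
$x_1\in X$, some control has a unique mild solution $x$, and $x(T)=x_1$ almost surely.
\end{definition}

The last assertion of the following theorem is Theorem 6 of \cite{BM}.

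\begin{theorem}\label{main}
Assume $(\mathcal H.1)$--$(\mathcal H.6)$. System (\ref{eq1}) is controllable on
$[-\tau,T]$ if
\begin{equation}\label{new}
\kappa:=(C_3+DC_1T)\big(1+DM_LM_W\sqrt T\,\big)<1 .
\end{equation}
In particular, it is controllable if
\begin{equation}\label{old}
C_3^2+D^2C_1^2T^2+D^2M_L^2M_W^2C_3^2T+D^4M_L^2M_W^2C_1^2T^3<\tfrac14 .
\end{equation}
\end{theorem}

\begin{proof}
Expanding $\kappa$ gives four terms, whose squares are the four terms in (\ref{old}).
By the Cauchy--Schwarz inequality, (\ref{old}) implies (\ref{new}). So assume
(\ref{new}).

Write $\|\cdot\|_2$ for the norm of $\mathbb L^2(\Omega,X)$. The set $S_T$ is nonempty,
and it is complete for the distance $d(x,y)=\sup_t\|x(t)-y(t)\|_2$. For $x\in S_T$, put
\[
u_x=W^{-1}\big(x_1-\Gamma x(T)\big),\qquad
\psi x=\begin{cases}\varphi&\text{on }[-\tau,0],\\
\Gamma x+R*Lu_x&\text{on }[0,T].\end{cases}
\]
The two formulas for $\psi x$ agree at $0$, since $\Gamma x(0)=\varphi(0)$. We obtain a
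fixed point of $\psi$ in two steps.

\medskip\noindent\textbf{Step 1.} \emph{The map $\psi$ is well defined and sends $S_T$
into itself.}

Consider first the stochastic convolution. It equals $\int_0^t\phi_t\,dB^H$, where
\[
\phi_t(s)=R\big((t-s)^+\big)\sigma(s),\qquad s,t\in[0,T].
\]
The function $(t,s)\mapsto\phi_t(s)\in\mathcal L_2^0$ is continuous on $[0,T]^2$, and
hence bounded. For $s<v$,
\[
\phi_t(v)-\phi_t(s)=R\big((t-v)^+\big)\big[\sigma(v)-\sigma(s)\big]
+\big[R\big((t-v)^+\big)-R\big((t-s)^+\big)\big]\sigma(s).
\]
We may assume $\gamma\le1$, at the cost of changing $C_5$. Apply $(\mathcal H.5)$ to the
first term and Lemma \ref{lip} to each coordinate of the second. This gives
\begin{equation}\label{key}
\begin{gathered}
\|\phi_t(v)-\phi_t(s)\|_{\mathcal L_2^0}\le w(s)(v-s)^\gamma,\\
w(s):=DC_5+MT^{1-\gamma}\big(\|\sigma(s)\|_{\mathcal L_2^0}
+\|A\sigma(s)\|_{\mathcal L_2^0}\big).
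\end{gathered}
\end{equation}
The function $w$ is square integrable by $(\mathcal H.5)$ and does not depend on $t$.
Lemma \ref{dct}, applied to the sequence $\phi_{t_k}$ with $t_k\to t$, shows that the
stochastic convolution exists and is mean-square continuous on $[0,T]$.

Next, $R*h$ is mean-square continuous for every $h\in L^2([0,T]\times\Omega,X)$. Indeed,
if $t_k\to t$, then $1_{\{s<t_k\}}R(t_k-s)h(s)$ converges to $1_{\{s<t\}}R(t-s)h(s)$ for
$s\ne t$, and its norm is at most $D\|h(s)\|$. The convergence therefore holds in
$L^2([0,T]\times\Omega,X)$, and we may integrate in $s$.

By $(\mathcal H.3)$, this applies to $h(s)=f(s,x(s-\rho(s)))$. The first term of
$\Gamma x$ is continuous because $R$ is strongly continuous. The second is continuous by
$(\mathcal H.4)$, with $\eta(t)=x(t-r(t))$. Thus
$\Gamma x\in\mathcal C([0,T],\mathbb L^2(\Omega,X))$. By $(\mathcal H.6)$, $u_x$ is a
control, and taking $h=Lu_x$ shows that $\psi x\in S_T$.

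\medskip\noindent\textbf{Step 2.} \emph{The map $\psi$ is a contraction.}

Let $a=C_3+DC_1T$. For $x,y\in S_T$ and $t\in[0,T]$, the Lipschitz conditions and
Minkowski's inequality give
\begin{equation}\label{Gamma}
\|\Gamma x(t)-\Gamma y(t)\|_2\le a\,d(x,y).
\end{equation}
For $u\in L^2([0,T],U)$ we have $\|(R*Lu)(t)\|\le DM_L\sqrt T\,\|u\|_{L^2([0,T],U)}$.
Hence
\[
\|\psi x(t)-\psi y(t)\|_2
\le a\,d(x,y)+DM_LM_W\sqrt T\,\|\Gamma x(T)-\Gamma y(T)\|_2\le\kappa\,d(x,y).
\]

By Banach's theorem, $\psi$ has a fixed point $x$. It is a mild solution with control
$u_x$, and
\[
x(T)=\Gamma x(T)+Wu_x=x_1 .
\]
If $y$ is a mild solution with the same control, then $x-y=\Gamma x-\Gamma y$ on
$[0,T]$. Since $a<1$, (\ref{Gamma}) gives $y=x$.
\end{proof}

The following two remarks concern the definitions and are not used in the proof.

\begin{remark}
For the integrands $\phi_t$, formula (\ref{int}) agrees with the Wiener integral
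constructed on the completion $\mathcal H$ of the step functions on $[0,t]$. Recall that
$\mathcal H$ embeds continuously in $L^2([0,t])$ and contains the H\"older functions of
order greater than $1/2-H$, on which the two constructions agree
\citep[Section 5.1]{Nualart}. Replace $\sigma$ by $J_k\sigma$, where $J_k=k(k-A)^{-1}$
and $k$ is large. The $J_k$ are uniformly bounded, commute with $A$ and tend strongly to
$I$. So the new integrands converge pointwise to $\phi_t$ and, by (\ref{key}), satisfy
(\ref{dom}) with $N$ and $w$ independent of $k$. Each of them is $\gamma$-H\"older, again
by (\ref{key}), because $AJ_k$ is bounded. By Lemma \ref{dct}, their integrals converge
to that of $\phi_t$. Their scalar coordinates are therefore Cauchy in $\mathcal H$, and
the embedding identifies the limits with the coordinates of $\phi_t$.
\end{remark}

\begin{remark}\label{adapted}
The control $u_x$, like that of \cite{BM}, depends on the noise over all of $[0,T]$. In
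general this cannot be avoided. The scalar equation $dx=u\,dt+d\beta^H$ with $\varphi=0$
satisfies all the hypotheses. Suppose that a control adapted to the filtration of $\beta$
gives $x(T)=0$. Then $\beta^H(T)+\int_0^tu\,ds=-\int_t^Tu\,ds$ for every $t<T$. Since
$\int_t^TK(T,s)\,d\beta(s)$ is independent of the past up to time $t$, we obtain
\[
\int_t^TK(T,s)^2\,ds\le\mathbb E\Big|\int_t^Tu\,ds\Big|^2
\le(T-t)\,\mathbb E\int_0^T|u|^2\,ds .
\]
This fails for $t$ near $T$, because $K(T,s)\to\infty$ as $s\uparrow T$ by (\ref{K}).
\end{remark}

\section{Example}

To illustrate the theorem, consider a transport equation with memory, for $0\le t\le1$
and $\xi\in\mathbb R$:
\begin{equation}\label{ex}
\left\{
\begin{aligned}
dz(t,\xi)&=\Big[\partial_\xi z(t,\xi)+\int_0^te^{-(t-s)}z(s,\xi)\,ds
+\tfrac18\sin x(t-\tau_2,\xi)\\
&\qquad+u(t,\xi)\Big]dt+q(\xi)\,d\beta^H(t),\\
z(t,\xi)&=x(t,\xi)+\tfrac18\sin x(t-\tau_1,\xi).
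\end{aligned}
\right.
\end{equation}
Here $\tau_1,\tau_2\in[0,\tau]$, $q\in H^1(\mathbb R)$, and $x=\varphi$ on $[-\tau,0]$.

This is (\ref{eq1}) with $T=1$, $X=U=L^2(\mathbb R)$, $Y=\mathbb R$, $L=I$ and
$B(t)=e^{-t}I$. The operator $A=\partial_\xi$, with domain $H^1(\mathbb R)$, generates
the group of translations $(S(t))_{t\in\mathbb R}$, which are isometries. Hypotheses
$(\mathcal H.1)$--$(\mathcal H.5)$ hold with $C_1=C_3=1/8$.

It remains to check $(\mathcal H.6)$ and (\ref{new}). Definition \ref{res}, variation of
constants and the density of $Z$ give
\[
R(t)y=S(t)y+\int_0^tS(t-s)\int_0^se^{-(s-v)}R(v)y\,dv\,ds,\qquad y\in X .
\]
By iteration, $\|R(t)\|\le\cosh t$ and $\|R(t)-S(t)\|\le\cosh t-1$. In particular
$D<1.55$. Define an isometry $G:X\to L^2([0,1],U)$ by $(Gy)(s)=S(s-1)y$. Then
\[
\|WG-I\|\le\int_0^1(\cosh t-1)\,dt=\sinh1-1<0.18 .
\]
Hence $G(WG)^{-1}$ is a right inverse of $W$, and $(\mathcal H.6)$ holds with $M_L=1$ and
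$M_W=1.22$. Finally,
\[
\kappa\le\tfrac18(1+1.55)(1+1.55\cdot1.22)<0.93 .
\]
By Theorem \ref{main}, system (\ref{ex}) is controllable on $[-\tau,1]$ for every
$H\in(0,1/2)$.

\end{document}
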